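# Online Adaptation under Label Shift without an Auxiliary Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to online label shift estimates the target label proportions with a calibrated auxiliary classifier, and uses them to refit a possibly misspecified logistic model. We ask what happens when the refitted model replaces the auxiliary classifier. The true proportions are always a fixed point of this closed loop, and their stability depends on the soft confusion matrix of the fit. We characterize exactly which matrices arise as soft confusion matrices of logistic fits, extending Tjur's binary inequality to $K$ classes. Up to a rescaling of time, the nonzero linearizations of the loop at the truth are precisely the matrices of negative trace. With two classes, the loop converges under arbitrary misspecification whenever the class means differ. With $K\ge3$ classes, it can imitate any smooth dynamical system in $K-2$ dimensions that has a rest point at the truth. In particular, it can approach a prescribed wrong answer or cycle forever.

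## 1 INTRODUCTION

Under label shift, the class proportions change from $\pi_{\rm tr}$ in training to $\pi_{\rm te}$ in deployment, and the distribution of the features within each class stays fixed. Adapting a classifier then requires estimating $\pi_{\rm te}$ from unlabeled data. The EM algorithm of Saerens et al. [2002] iterates

$$\pi\leftarrow\mathbb E_{\rm te}\left[\frac{f(x)\odot\pi\oslash\pi_{\rm tr}}{f(x)^\top(\pi\oslash\pi_{\rm tr})}\right],\tag{1}$$

where $f$ is a source classifier and $\odot,\oslash$ act elementwise. Garg et al. [2020] proved that the associated maximum likelihood (ML) estimator is consistent when $f$ is canonically calibrated and an invertibility condition holds. In practice, calibration is approximated by affine transformations of the logits [Guo et al., 2017, Alexandari et al., 2020]. Moment methods avoid calibration by solving a different equation [Lipton et al., 2018, Tian et al., 2023].

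Jeong et al. [2026] proposed a two-stage online method, MALO. Stage 1 runs a stochastic version of (1) with a histogram-calibrated $f$. Stage 2 adapts a multinomial logistic model by minimizing the importance-weighted source risk. Possible misspecification of the logistic model motivates keeping $f$ separate, and their error bound contains a calibration term for $f$.

The vector inside the expectation in (1) is meant to be the class posterior under the prior $\pi$. Stage 2 already computes an approximation of this posterior. Can its output be fed back to Stage 1, so that no auxiliary classifier is needed?

Related loops have been considered. Xue and Weiss [2009] repeatedly retrain a cost-sensitive *hard* binary classifier, and Tasche [2017] showed that this procedure converges but is not Fisher consistent. Fan et al. [2025] learn a classifier and importance weights jointly by bi-level optimization. The closest mathematical result is due to Tjur [2009]: in binary logistic regression, the mean fitted probability among positives is at least that among negatives. For multiclass predictors, Gopalan et al. [2022] control confusion matrices under degree-two multicalibration, which a logistic fit need not satisfy. To our knowledge, neither the multiclass form of Tjur's inequality nor the dynamics of the soft retraining loop has been determined.

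## 2 CONTRIBUTIONS

We show that the answer depends on the number of classes.

- **Confusion matrices.** Apart from preserving the prior, the soft confusion matrix of a nonconstant logistic fit is subject to exactly one scalar inequality (Theorem 5.1). This determines all linearizations of the loop at the truth (Corollary 5.2).
- **Two classes.** The loop converges from every starting point if and only if the class means differ. Its online version has squared error $O(1/t)$ plus a source sampling term, with no calibration term (Theorem 5.3).
- **Three or more classes.** The loop can approximate any smooth vector field on $K-2$ coordinates that vanishes at the truth (Theorem 5.4). The same cannot hold for all $K-1$ coordinates. The resulting failures persist with unlimited source data (Corollary 5.5).
- **A correction and an example.** One least-squares projection restores a global Lyapunov function (Proposition 5.6). We also give a four-cell example in which the usual ML estimator, even after optimal matrix scaling, reports the mirror image of a small shift.

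## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** Let $\Delta_+^{K-1}$ be the set of strictly positive probability vectors in $\mathbb R^K$. Its tangent space is $\mathcal T=\{v:\mathbf 1^\top v=0\}$. We write $H$ for entropy and $\sigma$ for the logistic sigmoid.

Class $k$ has feature distribution $P_k$ on $\mathbb R^d$, with expectation $\mathbb E_k$ and mean $\mu_k$. The symbol $\mathbb E_\pi$ denotes expectation when $y\sim\pi$ and $x\mid y\sim P_y$. Label shift means that $\mathbb E_{\rm tr}=\mathbb E_{\pi_{\rm tr}}$ and $\mathbb E_{\rm te}=\mathbb E_{\pi_{\rm te}}$. Both priors lie in $\Delta_+^{K-1}$.

**Definition 3.1** (Predictive Model). Let $\phi=(1,x)$ and $p_\theta(k\mid x)\propto\exp(\theta_k^\top\phi)$, with $\theta_K=0$. The risk at prior $\pi$ is

$$\mathcal L(\theta;\pi)=\mathbb E_\pi[-\log p_\theta(y\mid x)].$$

This equals the source risk weighted by $\pi\oslash\pi_{\rm tr}$. The model includes intercepts and need not contain the true posterior.

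**Assumption 3.2** (Regularity). We have $\|x\|_2\le L_x$, and $\mathcal L(\cdot;\pi)$ has a unique minimizer for some $\pi\in\Delta_+^{K-1}$.

We call such a family $(P_k)$ a *regular problem*. A convex function with a unique minimizer is coercive, and the risks at two positive priors are within constant factors of each other. Uniqueness also forces $\phi$ to span $\mathbb R^{d+1}$, so the Hessian is positive definite. Hence every $\pi\in\Delta_+^{K-1}$ has a unique fit $p^\pi(x)\in\Delta_+^{K-1}$. It depends smoothly on $\pi$ and is characterized by the score equation

$$\mathbb E_\pi\big[(e_y-p^\pi(x))\,\phi^\top\big]=0.\tag{2}$$

**Definition 3.3** (Soft Confusion Matrix). The matrix $C(\pi)\in\mathbb R^{K\times K}$ has $k$-th column $\mathbb E_k[p^\pi(x)]$.

### 3.2 PROBLEM FORMULATION

Replacing the reweighted classifier in (1) by the refitted one gives the *loop map*

$$M(\pi)=\mathbb E_{\rm te}[p^\pi(x)].$$

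For a well-specified model, $M$ is the EM map. We have two goals for the misspecified case.

**Goal 1: Local Behavior.** Determine the possible linearizations of the drift $M(\pi)-\pi$ at $\pi_{\rm te}$.

**Goal 2: Global Behavior.** Determine when the loop must reach $\pi_{\rm te}$, and what it can do otherwise.

## 4 PROPOSED ALGORITHM

Let $x_1^*,x_2^*,\dots$ be i.i.d. unlabeled test inputs.

> **Algorithm 1** Closed-loop adaptation
>
> Initialize $\hat\pi^{(1)}=\pi_{\rm tr}$. For $t=1,2,\dots$:
> 1. Refit $\hat\theta^{(t)}=\arg\min_\theta\mathcal L(\theta;\hat\pi^{(t)})$.
> 2. Observe $x_t^*$ and predict $v_t=p_{\hat\theta^{(t)}}(\cdot\mid x_t^*)$.
> 3. Update $\hat\pi^{(t+1)}=\hat\pi^{(t)}+\eta_t(v_t-\hat\pi^{(t)})$.

Line 3 has the form of the Soft-Bayes update [Orseau et al., 2017] used in MALO, without its shrinkage toward the initial point. With a finite source batch, line 1 uses the empirical class-conditional distributions in place of the $P_k$. We analyze exact refits throughout.

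**Lemma 4.1** (Drift Identity). *For every regular problem, $C(\pi)\pi=\pi$ and*

$$M(\pi)-\pi=C(\pi)(\pi_{\rm te}-\pi).\tag{3}$$

*In particular, $\pi_{\rm te}$ is a fixed point, and the Jacobian of the drift there is $-C(\pi_{\rm te})|_{\mathcal T}$.*

*Proof.* The intercept column of (2) gives $C(\pi)\pi=\pi$. By definition, $M(\pi)=C(\pi)\pi_{\rm te}$. Subtract, and then differentiate at $\pi_{\rm te}$. □

Misspecification therefore never moves the fixed point. The remaining question is whether the loop finds it.

## 5 THEORETICAL ANALYSIS

Section 5.1 characterizes the matrix in (3). Sections 5.2 and 5.3 treat two classes and more than two classes, respectively. Section 5.4 gives the correction.

### 5.1 STEP I: CONFUSION MATRICES OF LOGISTIC FITS

For a positive column-stochastic matrix $C$, define

$$J_\pi(C)=\sum_{k=1}^K\pi_k\sum_{j=1}^K C_{jk}\log\frac{C_{kk}}{C_{jk}}.$$

**Theorem 5.1** (Characterization of Confusion Matrices). *Fix $\pi\in\Delta_+^{K-1}$. Let $C$ be a positive column-stochastic matrix with $C\pi=\pi$. Then $C=C(\pi)$ for some regular problem if and only if*

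$$J_\pi(C)>0\qquad\text{or}\qquad C=\pi\mathbf 1^\top.$$

*The problem can be chosen with finite support and $d\le K-1$.* (Proof in Section A.1.)

When $K=2$, we have $\pi_1C_{21}=\pi_2C_{12}$, so

$$J_\pi(C)=\pi_1C_{21}\log\frac{C_{11}C_{22}}{C_{12}C_{21}}.$$

The condition becomes $C_{11}>C_{12}$, which is Tjur's inequality.

The proof of $J_\pi(C)\ge0$ uses only stationarity in the intercepts and in a common temperature. It therefore applies to any classifier after bias-corrected temperature scaling. The converse shows that the other equations in (2) exclude no matrix with $J_\pi(C)>0$.

**Corollary 5.2** (Linearizations at the Truth). *Fix $\pi_{\rm te}$. A nonzero linear map $A:\mathcal T\to\mathcal T$ is a positive multiple of the Jacobian of the drift at $\pi_{\rm te}$, for some regular problem, if and only if $\operatorname{tr}A<0$.* (Proof in Section A.2.)

A negative trace implies stability when $\dim\mathcal T=1$. In general, it allows as many as $K-2$ unstable directions.

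### 5.2 STEP II: TWO CLASSES

Identify $\pi$ with $\pi_1$, and let $D(\pi)=C_{11}(\pi)-C_{12}(\pi)$. For a source batch $\mathcal B$, write $\hat{\mathbb E}_k$ and $\hat D$ for the empirical counterparts of $\mathbb E_k$ and $D$. Set

$$\varepsilon_{\mathcal B}=\max_k\sup_\theta\big|(\hat{\mathbb E}_k-\mathbb E_k)\,p_\theta(1\mid x)\big|.$$

**Theorem 5.3** (Convergence without Calibration). *Let $K=2$.*

*(i) For every regular problem,*

$$M(\pi)-\pi_{\rm te}=(1-D(\pi))(\pi-\pi_{\rm te}),\qquad \frac{2\pi^2(1-\pi)^2\|\mu_1-\mu_2\|_2^2}{L_x^2}\le D(\pi)<1.$$

*If $\mu_1\ne\mu_2$, the iterates of $M$ converge monotonically and geometrically to $\pi_{\rm te}$ from every starting point. If $\mu_1=\mu_2$, then $M$ is the identity.*

*(ii) Suppose the empirical problem is regular. Let $I\subset(0,1)$ be a closed interval containing $\pi_{\rm tr}$ and $\pi_{\rm te}$, and suppose $\hat D\ge D_0>0$ on $I$. Run Algorithm 1 with $\eta_t=2/(D_0(t+1))$, clipping each update to $I$. Then*

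$$\mathbb E\big[(\hat\pi^{(t)}-\pi_{\rm te})^2\mid\mathcal B\big]\le\frac{4}{D_0^2\,t}+\frac{\varepsilon_{\mathcal B}^2}{D_0^2}.$$

(Proof in Section B.)

Part (i), applied to the batch, supplies a computable $D_0$. The superlevel sets of $p_\theta(1\mid\cdot)$ are half-spaces, so the usual VC bound gives $\mathbb E\varepsilon_{\mathcal B}^2=O(d/n)$ with at least $n$ examples per class. Part (ii) is a standard stochastic approximation argument once part (i) is available.

### 5.3 STEP III: THREE OR MORE CLASSES

Describe $\pi$ by its last coordinate and by the relative proportions of the other classes,

$$\rho(\pi)=\frac{(\pi_1,\dots,\pi_{K-1})}{1-\pi_K}\in\Delta_+^{K-2}.$$

The norm $\|\cdot\|_{C^1(\mathcal K)}$ is the supremum of a function and its first derivatives over $\mathcal K$.

**Theorem 5.4** (Universality of the Closed Loop). *Let $K\ge3$ and $\pi_{\rm te}\in\Delta_+^{K-1}$. Let $V$ be any smooth tangent vector field on $\Delta_+^{K-2}$ with $V(\rho(\pi_{\rm te}))=0$. For every compact $\mathcal K\subset\Delta_+^{K-1}$ and every $\tau>0$, there are $\epsilon\in(0,\tau)$ and a regular problem such that*

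$$\|M_K-\pi_{{\rm te},K}\|_{C^1(\mathcal K)}\le\tau,\qquad \left\|\frac{\rho\circ M-\rho}{\epsilon}-V\circ\rho\right\|_{C^1(\mathcal K)}\le\tau.\tag{4}$$

*The problem has $d=2K-1$ and affinely independent class means.* (Proof in Section C.1.)

Each iteration thus gets the last proportion nearly right, while the other proportions take an approximate Euler step along $V$. The condition on $V$ is forced by Lemma 4.1. By Corollary 5.2, an arbitrary field cannot be prescribed on all $K-1$ coordinates. The statement is analogous to the universality theorem of Smale [1976] for competing species.

These problems are identifiable, since $\mathbb E_{\rm te}[x]$ determines $\pi_{\rm te}$. We can even append the feature $\pm y$, with an independent fair sign. By (2), the fit is unchanged, although the classes now have disjoint supports.

**Corollary 5.5** (Prescribed Wrong Answers). *Let $K\ge3$, and let $\pi^\dagger\in\Delta_+^{K-1}$ satisfy $\pi^\dagger_K=\pi_{{\rm te},K}$. Suppose $\rho(\pi_{\rm te})$ is not on the segment joining $\rho(\pi_{\rm tr})$ and $\rho(\pi^\dagger)$. For every $\tau>0$, there are a regular problem with affinely independent class means and a constant $c$ with the following property. For all deterministic steps $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, Algorithm 1 with population refits satisfies*

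$$\Pr\Big(\limsup_{t\to\infty}\|\hat\pi^{(t)}-\pi^\dagger\|_2\le\tau\Big)\ge1-c\sum_t\eta_t^2.$$

(Proof in Section C.2.)

### 5.4 A LEAST-SQUARES CORRECTION

The residual $e_y-p^\pi$ is orthogonal to the logits, but need not be orthogonal to the probabilities. Following the idea of low-degree multicalibration [Gopalan et al., 2022], we can restore this orthogonality by projection. Let $f^\pi(x)$ be the least-squares regression of $e_y$ on $(1,x,p^\pi(x))$ under $\mathbb E_\pi$. Its entries sum to one but may be negative. For a well-specified model, $f^\pi=p^\pi$.

**Proposition 5.6** (A Global Lyapunov Function). *For every $K$, every regular problem and every $\pi\in\Delta_+^{K-1}$,*

$$\nabla_\pi{\rm KL}(\pi_{\rm te}\|\pi)^\top\big(\mathbb E_{\rm te}[f^\pi]-\pi\big)\le-\frac1{L_x^2}\Big\|\sum_k(\pi_{{\rm te},k}-\pi_k)\mu_k\Big\|_2^2.$$

(Proof in Section D.)

When the class means are affinely independent, the corrected drift strictly decreases the divergence everywhere except at the truth. This includes all problems constructed in Theorem 5.4.

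## 6 EXAMPLES

### 6.1 A FOUR-CELL EXAMPLE

Take three classes and two binary features, with joint distribution proportional to the following counts. The prior is $\pi^\circ=(1/9,1/9,7/9)$.

| $x$ | Class 1 | Class 2 | Class 3 | Fit $p^{\pi^\circ}(x)$ |
|---|---|---|---|---|
| $(0,0)$ | 0 | 2 | 1 | $(4/9,\ 2/9,\ 1/3)$ |
| $(0,1)$ | 2 | 0 | 1 | $(2/9,\ 4/9,\ 1/3)$ |
| $(1,0)$ | 4 | 0 | 20 | $(1/9,\ 1/18,\ 5/6)$ |
| $(1,1)$ | 0 | 4 | 20 | $(1/18,\ 1/9,\ 5/6)$ |

The displayed probabilities have affine log-odds and reproduce the class totals at each level of each feature. They therefore satisfy (2).

We find $C_{11}=C_{22}=4/27$, $C_{12}=C_{21}=5/27$ and $C_{33}=17/21$. The eigenvalues of $C$ are $1$, $1/7$ and $-1/27$, the last with eigenvector $v=e_1-e_2$. If $\pi_{\rm te}=\pi^\circ$, the truth is a saddle of the closed loop.

The same table has a consequence for the ordinary ML estimator. Let $\pi_{\rm tr}=\pi^\circ$ and fix $f=p^{\pi^\circ}$. Population temperature, vector and matrix scaling all leave $f$ unchanged, because it already minimizes cross-entropy over affine transformations of its logits.

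The ML weights solve $\mathbb E_{\rm te}[f/(f^\top w)]=\pi_{\rm tr}$. Differentiating at zero shift gives $G\,dw=C\,d\pi_{\rm te}$, where $G=\mathbb E_{\rm tr}[ff^\top]$. The matrix $G$ is invertible because $C$ is, and the table gives $Gv=v/243$. Hence

$$\pi_{\rm te}=\pi_{\rm tr}+\epsilon v\quad\Longrightarrow\quad\hat\pi_{\rm ML}=\pi_{\rm tr}\odot w=\pi_{\rm tr}-\epsilon v+O(\epsilon^2).$$

To first order, the estimated shift has the correct size and the opposite sign.

### 6.2 A CYCLE WITH FOUR CLASSES

For $K=4$, the vector $\xi=\rho-\rho(\pi_{\rm te})$ lies in a plane. Fix a small $R>0$ and take

$$V=(R^2-\|\xi\|_2^2)\,\xi+\xi^\perp,$$

where $\xi^\perp$ is $\xi$ rotated by a right angle. Let $\mathcal K$ be the product of the annulus $R/2\le\|\xi\|_2\le2R$ with a small interval around $\pi_{{\rm te},K}$.

By (4), one application of $M$ changes $\|\xi\|_2^2$ by $2\epsilon(R^2-\|\xi\|_2^2)\|\xi\|_2^2+O(\epsilon\tau)$. It advances the angle by $\epsilon(1+O(\tau))$. For small $\tau$, the set $\mathcal K$ is therefore invariant, and every orbit in it circles the truth forever.

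## 7 CONCLUSION

For two classes with distinct means, the adapted logistic model can replace the calibrated auxiliary classifier, however misspecified it is. For more classes, fitting controls only the trace of the linearized loop, up to time scale, and the remaining dynamics can be arbitrary. This gives a precise reason to include a calibration or correction step in multiclass adaptation.

Our analysis assumes exact refits. The construction in Theorem 5.4 may produce a very slow drift, and we give no lower bound on $\epsilon$. Proposition 5.6 concerns only the population drift. Finite-sample guarantees for the corrected loop remain open.

# Supplementary Material

## A PROOFS FOR SECTION 5.1: CONFUSION MATRICES

Write $C_k$ for the $k$-th column of $C$, and define

$$\psi_k(p)=(e_k-p)^\top\log p=\log p_k+H(p).$$

Each $\psi_k$ is strictly concave on $\Delta_+^{K-1}$, and $J_\pi(C)=\sum_k\pi_k\psi_k(C_k)$.

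### A.1 PROOF OF THEOREM 5.1

**Step 1: Necessity.** The vector $\log p^\pi(x)$ is affine in $x$ up to a multiple of $\mathbf 1$, and $e_y-p^\pi\in\mathcal T$. Thus (2) and Jensen's inequality give

$$0=\sum_k\pi_k\mathbb E_k[\psi_k(p^\pi)]\le J_\pi(C).$$

Suppose equality holds. Then $p^\pi=C_k$ almost surely under $P_k$. Fix $i$, and let $a_k$ be the value of the affine function $\log(p_i^\pi/p_K^\pi)$ on class $k$. By (2),

$$0=\sum_k\pi_ka_k(e_k-C_k)=(I-C)(\pi\odot a).$$

Since $C$ is positive, the Perron–Frobenius theorem shows that $\ker(I-C)$ is spanned by $\pi$. Hence $a$ is constant. This holds for every $i$, so all columns of $C$ agree, and $C=\pi\mathbf 1^\top$.

**Step 2: A moment problem.** Identical class distributions realize $C=\pi\mathbf 1^\top$. Suppose now that $J_\pi(C)>0$, and let $s(z)$ be the softmax of $z\in\mathcal T$. We seek finitely supported distributions $Q_1,\dots,Q_K$ on $\mathcal T$ with

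$$\mathbb E_{Q_k}[s(z)]=C_k\quad\text{for all }k,\qquad \sum_k\pi_k\mathbb E_{Q_k}\big[(e_k-s(z))z^\top\big]=0.\tag{A.1}$$

As the $Q_k$ vary, the left-hand sides form a convex subset of the finite-dimensional affine space $\{c:\mathbf 1^\top c=1\}^K\times(\mathcal T\otimes\mathcal T)$.

If (A.1) has no solution, a nonzero functional weakly separates the target from this set. Thus there are $a_1,\dots,a_K\in\mathcal T$ and a linear map $B:\mathcal T\to\mathcal T$, not all zero, such that

$$\sum_k\pi_k\Big[a_k^\top s(z^{(k)})+(e_k-s(z^{(k)}))^\top Bz^{(k)}\Big]\le\sum_k\pi_ka_k^\top C_k\tag{A.2}$$

for all $z^{(1)},\dots,z^{(K)}\in\mathcal T$.

**Step 3: The map $B$ is a nonnegative scalar.** Suppose $z$ has a unique largest coordinate $j$. Put $z^{(k)}=\lambda z$ in (A.2), keep the other arguments fixed, divide by $\lambda$, and let $\lambda\to\infty$. We obtain

$$(Bz)_k\le(Bz)_j\qquad\text{for every }k.$$

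By continuity, this holds whenever $j$ is one of the largest coordinates.

In particular, $(Bz)_j=(Bz)_k$ whenever $j$ and $k$ are both largest. Such vectors form a set with nonempty relative interior in $\{z\in\mathcal T:z_j=z_k\}$. Therefore

$$(Bz)_j-(Bz)_k=c_{jk}(z_j-z_k)\qquad\text{on }\mathcal T,$$

where $c_{jk}=c_{kj}\ge0$. Summing around any three distinct indices shows that the three coefficients agree. Hence $B=cI$ with $c\ge0$. For $K=2$, this conclusion is immediate.

**Step 4: Contradiction.** Choose $z^{(k)}$ with $s(z^{(k)})=C_k$. Then (A.2) becomes $cJ_\pi(C)\le0$, so $c=0$. Taking suprema in (A.2) now gives

$$\sum_k\pi_k\max_j(a_k)_j\le\sum_k\pi_ka_k^\top C_k.$$

Every $C_k$ is positive, so every $a_k$ is constant. Since $a_k\in\mathcal T$, all $a_k$ vanish. This contradicts the choice of the functional, so (A.1) has a solution.

**Step 5: The regular problem.** Let $x$ be affine coordinates for $z$ on the affine hull of the supports, and let $P_k$ be its law under $Q_k$. Then $d\le K-1$, and $s(z)$ belongs to the logistic model. It satisfies (2), by (A.1) and $C\pi=\pi$. The Hessian is positive definite, so this is the unique fit. Its confusion matrix is $C$. □

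### A.2 PROOF OF COROLLARY 5.2

Put $\pi=\pi_{\rm te}$. Concavity of entropy gives $\sum_k\pi_kH(C_k)\le H(\pi)$. Hence

$$J_\pi(C)\le\sum_k\pi_k\log\frac{C_{kk}}{\pi_k}\le\log\operatorname{tr}C.$$

If $C|_{\mathcal T}\ne0$, Theorem 5.1 gives $J_\pi(C)>0$. Therefore $\operatorname{tr}(-C|_{\mathcal T})=1-\operatorname{tr}C<0$.

Conversely, suppose $\operatorname{tr}A<0$. Extend $A$ to $\mathbb R^K$ by $A\pi=0$, and set $C^\epsilon=\pi\mathbf 1^\top-\epsilon A$. For small $\epsilon$, this matrix is positive and column-stochastic, and it fixes $\pi$. Moreover,

$$J_\pi(C^0)=0,\qquad \frac{d}{d\epsilon}J_\pi(C^\epsilon)\Big|_{\epsilon=0}=-\operatorname{tr}A-\nabla H(\pi)^\top A\pi=-\operatorname{tr}A>0.$$

Theorem 5.1 realizes $C^\epsilon$ for small $\epsilon>0$. By Lemma 4.1, the Jacobian is $\epsilon A$. □

## B PROOFS FOR SECTION 5.2: TWO CLASSES

**Step 1: Lower bound on $D$.** The identity in part (i) is (3), and $D<1$ because $C$ is positive. Let $\Gamma$ be the improvement in risk of the fit over the constant predictor $(\pi_1,\pi_2)$. Jensen's inequality gives

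$$1+D=\operatorname{tr}C=\mathbb E_\pi[p_y^\pi/\pi_y]\ge e^\Gamma\ge1+\Gamma.$$

Consider the logit $\log\frac{\pi}{1-\pi}+w^\top(x-\mathbb E_\pi x)$. Since $\sigma'\le1/4$, comparison with this predictor yields

$$\Gamma\ge\pi(1-\pi)\,w^\top(\mu_1-\mu_2)-\frac{L_x^2\|w\|_2^2}{8}.$$

Maximizing over $w$ gives the stated bound.

**Step 2: Population iterates.** The iterates stay between their starting point and $\pi_{\rm te}$. If $\mu_1\ne\mu_2$, then $D$ is bounded away from zero on that interval, which gives monotone geometric convergence. If $\mu_1=\mu_2$, the constant predictor satisfies (2), so $M(\pi)=\pi$.

**Step 3: Online iterates.** Condition on $\mathcal B$, and put $r_t=\hat\pi^{(t)}-\pi_{\rm te}$. Apply (3) to the empirical problem. Given the past, the mean of $v_t-\hat\pi^{(t)}$ is $-\hat D(\hat\pi^{(t)})r_t+b_t$, where $|b_t|\le\varepsilon_{\mathcal B}$.

Clipping does not increase the error, and $|v_t-\hat\pi^{(t)}|\le1$. Using $2r_tb_t\le D_0r_t^2+b_t^2/D_0$, we obtain

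$$\mathbb Er_{t+1}^2\le(1-\eta_tD_0)\,\mathbb Er_t^2+\frac{\eta_t\varepsilon_{\mathcal B}^2}{D_0}+\eta_t^2.$$

For $a_t=\mathbb Er_t^2-\varepsilon_{\mathcal B}^2/D_0^2$, this implies

$$t(t+1)a_{t+1}\le(t-1)t\,a_t+4/D_0^2.$$

Summing gives $a_t\le4/(D_0^2t)$ for $t\ge2$. The case $t=1$ holds because $D_0<1$. □

## C PROOFS FOR SECTION 5.3: THREE OR MORE CLASSES

### C.1 PROOF OF THEOREM 5.4

We use three groups of features. The first separates class $K$ from the others. The second makes the fitted slopes record the current prior. The third converts this record into the desired drift.

Put $m=K-1$, $s=\pi_K$ and $\rho=\rho(\pi)$. In this proof, $e_1,\dots,e_m$ are the basis vectors of $\mathbb R^m$, and $e_K=0$. Enlarging $\mathcal K$, we may assume that it is convex with nonempty interior. We use two facts repeatedly.

*Merging.* Suppose classes $1,\dots,m$ have the same feature mean. Let $g$ be the binary logistic fit of $\mathbf 1\{y\le m\}$ under $\mathbb E_\pi$. Then

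$$p_j^\pi=\rho_jg\qquad(j\le m).\tag{C.1}$$

Indeed, this predictor belongs to the model, and $\mathbb E_\pi[\rho_jg\phi]=\rho_j(1-s)\mathbb E_1\phi=\pi_j\mathbb E_j\phi$.

*Perturbation.* Appending an independent, bounded, centered vector with identity covariance preserves regularity and the fit, by (2). Suppose we then perturb the features by bounded functions multiplied by small parameters. The Hessian is positive definite, so the implicit function theorem gives a unique fit. It is jointly smooth in these parameters and in $\pi$ near $\mathcal K$. The same holds for the merged binary fit.

**Step 1: Separating the last class.** Let $x_0\in[-1,1]$ have density proportional to $e^{\gamma x_0}$ in classes $1,\dots,m$, and to $e^{-\gamma x_0}$ in class $K$. The model is well specified, with

$$g=\sigma(b+2\gamma x_0),\qquad b=\log\frac{1-s}{s}.$$

As $\gamma\to\infty$, uniformly on $\mathcal K$,

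$$M_K=\mathbb E_{\rm te}[1-g]\to\pi_{{\rm te},K},\qquad \partial_sM_K=\frac{\mathbb E_{\rm te}[g(1-g)]}{s(1-s)}\to0.$$

Also, $M_K$ does not depend on $\rho$. Fix $\gamma>0$ so that the first bound in (4) holds with $\tau/2$.

**Step 2: Recording the prior in the slopes.** Append

$$x'=U+\lambda(x_0-\mathbb E_1x_0)e_y\in\mathbb R^m,$$

where $U$ is independent and uniform on $[-\sqrt3,\sqrt3]^m$. The first $m$ class means still agree. Write the merged fit as $g=\sigma(b+w_0x_0+w^\top x')$.

At $\lambda=0$, we have $w=0$ and $w_0=2\gamma$. There $g$ is the true merged posterior, so $\mathbb E_\pi[g(1-g)]=(1-s)\mathbb E_1[1-g]$. Differentiating $\mathbb E_\pi[(\mathbf 1\{y\le m\}-g)x']=0$ at $\lambda=0$ gives

$$\partial_\lambda w=c(s)\rho,\qquad c(s)=\frac{\mathbb E_1[(1-g)(x_0-\mathbb E_1x_0)]}{\mathbb E_1[1-g]}.$$

Since $g$ is strictly increasing in $x_0$, we have $c<0$. Furthermore, $\partial c/\partial b=-\operatorname{Cov}(x_0,g)<0$, where the covariance is under the law proportional to $(1-g)\,dP_1$. Hence $c'(s)\ne0$.

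It follows that $\pi\mapsto c(s)\rho$ is a diffeomorphism onto an open subset of $\mathbb R^m$. Its coordinate sum determines $s$, and normalization determines $\rho$.

Let $a(\pi)=w(\pi)/w_0(\pi)$. As $\lambda\to0$, the map $a/\lambda$ converges to $c(s)\rho/(2\gamma)$ in $C^1$ on a compact convex neighborhood of $\mathcal K$. Embeddings of such a set are stable under small $C^1$ perturbations. Fix $\lambda>0$ so small that:

- $w_0>0$ near $\mathcal K$;
- $a$ is a diffeomorphism near $\mathcal K$;
- the first bound in (4) holds with $3\tau/4$.

From now on, write $x=(x_0,x')$, $\phi=(1,x)$ and $\vartheta=(b,w_0,w)$. Denote this merged fit by $g_\pi=\sigma(\vartheta(\pi)^\top\phi)$. The support of each $P_k$ contains an open set.

**Step 3: An approximation property.** We claim that there is a smooth vector $n(\pi)\in\mathbb R^{m+2}$, with first coordinate $1$, that has the following property. For every $k\le m$ and every smooth scalar function $F$ defined near $\mathcal K$, the function $Fn$ is a $C^1(\mathcal K)$ limit of functions

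$$\pi\mapsto\mathbb E_k[h(x)g_\pi(x)\phi],\qquad h\text{ bounded},\quad\mathbb E_kh=0.\tag{C.2}$$

We adapt the Hahn–Banach argument of Cybenko [1989], exchanging the roles of inputs and parameters.

Choose a compact box $\Omega\subset\{\vartheta:w_0>0\}$ containing $\vartheta(\mathcal K)$ in its interior. Put $\ell_x(\vartheta)=\log(1+e^{\vartheta^\top\phi})$. Let $\mathcal G$ be the closure in $C^2(\Omega)$ of the functions $\mathbb E_k[h(x)\ell_x]$, with $h$ as in (C.2).

Let $\Lambda$ be a continuous linear functional that vanishes on $\mathcal G$, extended complex-linearly. The map $x\mapsto\ell_x$ extends holomorphically to a complex strip, so $f(x)=\Lambda(\ell_x)$ is real-analytic on $\mathbb R^{m+1}$. Taking $h=f-\mathbb E_kf$ on the support shows that $f$ is $P_k$-almost surely constant. It is therefore constant everywhere. Differentiating twice in $x_0$ gives

$$\Lambda\big(w_0^2\,\sigma'(b+w_0x_0+w^\top x')\big)=0\qquad\text{for all }(x_0,x').$$

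Multiply by $e^{i\omega x_0}$ and integrate over $x_0\in\mathbb R$. The integral converges in $C^2(\Omega)$ because $w_0$ is bounded away from zero. Substituting $x'=-v/\omega$ gives

$$\Lambda\Big(w_0\,\chi(\omega/w_0)\,e^{-i\omega b/w_0}\,e^{iv^\top w/w_0}\Big)=0\qquad(\omega\ne0,\ v\in\mathbb R^m).$$

Here $\chi$ is the characteristic function of the density $\sigma'$, so $\chi(0)=1$ and $\chi'(0)=0$. Taking the value and the $\omega$-derivative at zero yields

$$\Lambda\big(w_0e^{iv^\top w/w_0}\big)=\Lambda\big(b\,e^{iv^\top w/w_0}\big)=0.$$

Differentiation in $v$ shows that $\Lambda$ annihilates $w_0Q(w/w_0)$ and $bQ(w/w_0)$ for every polynomial $Q$. By Hahn–Banach, these functions lie in $\mathcal G$. Polynomial approximation in $C^2$ extends this to every smooth $Q$ on $\mathbb R^m$.

Since $a$ is a diffeomorphism near $\mathcal K$, there are smooth $Q_0,Q$ on $\mathbb R^m$ such that, near $\mathcal K$,

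$$Q_0(a(\pi))=b(\pi)/w_0(\pi),\qquad Q(a(\pi))=F(\pi).$$

Set $\Psi(\vartheta)=b-w_0Q_0(w/w_0)$ and $n(\pi)=\nabla\Psi(\vartheta(\pi))$. The vector $n$ has first coordinate $1$ and does not depend on $F$ or $k$.

The function $\Psi(\vartheta)Q(w/w_0)$ belongs to $\mathcal G$. Since $\Psi(\vartheta(\pi))=0$, its gradient at $\vartheta(\pi)$ is $F(\pi)n(\pi)$. The gradient of $\mathbb E_k[h\ell_x]$ at $\vartheta(\pi)$ is (C.2). Convergence in $C^2(\Omega)$ therefore proves the claim.

**Step 4: Breaking the tie among the first $m$ classes.** Append

$$u=\zeta+\kappa h_y(x)+\delta e_y\in\mathbb R^m,$$

where $\zeta$ is independent and uniform on $\{\pm1\}^m$. The bounded functions $h_k:\mathbb R^{m+1}\to\mathbb R^m$ will be chosen below, subject to $\mathbb E_kh_k=0$ and $h_K=0$. Put $\Phi=(\phi,u)$. For the resulting multiclass fit, define

$$g=\sum_{j\le m}p_j^\pi,\qquad r=(p_1^\pi,\dots,p_m^\pi)-g\rho,\qquad N(\pi;\kappa,\delta)=\mathbb E_{\rm te}[r].$$

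Then

$$\rho(M(\pi))-\rho=N/\mathbb E_{\rm te}[g].\tag{C.3}$$

At $\delta=0$, equation (C.1) shows that $r$ vanishes on the whole feature space. In particular, $N(\pi;\kappa,0)=0$. In general,

$$r=g\big(\operatorname{softmax}(\theta_1^\top\Phi,\dots,\theta_m^\top\Phi)-\rho\big).$$

Hence $\partial_\delta r=gS\Phi$ at $\delta=0$, for a matrix $S=S(\pi,\kappa)$. The movement of the features contributes nothing to this derivative, because $r\equiv0$ at $\delta=0$.

Let $\Sigma_\rho=\operatorname{diag}(\rho)-\rho\rho^\top$. For $j\le m$, the means $\mathbb E_j\Phi$ differ only through the term $\delta e_j$ in the $u$-block. Thus (2) gives

$$\mathbb E_\pi[r\Phi^\top]=\delta(1-s)\,[\,0\ \ \Sigma_\rho\,].$$

Differentiating yields $S\,\mathbb E_\pi[g\Phi\Phi^\top]=(1-s)[\,0\ \ \Sigma_\rho\,]$. Consequently,

$$\partial_\delta N(\pi;\kappa,0)=(1-s)\Sigma_\rho\,\xi_u,\qquad\text{where}\quad \mathbb E_\pi[g\Phi\Phi^\top]\binom{\xi_\phi}{\xi_u}=\mathbb E_{\rm te}[g\Phi].\tag{C.4}$$

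**Step 5: The mixed derivative.** Keep $\delta=0$. At $\kappa=0$, we have

$$g=g_\pi,\qquad\mathbb E_\pi[gu\phi^\top]=0,\qquad\mathbb E_\pi[guu^\top]=(1-s)I,\qquad\xi_u=0.$$

The corresponding value $\xi^0$ of $\xi_\phi$ does not depend on the $h_k$. Let $e_0$ select the intercept coordinate of $\phi$, and define

$$A_k(\pi)=\mathbb E_k[g_\pi h_k\phi^\top],\qquad\bar A=\sum_{k\le m}\pi_kA_k,\qquad\nu=g_\pi(1-g_\pi).$$

Let $\beta\in\mathbb R^m$ be the $\kappa$-derivative at zero of the coefficient of $u$ in the merged fit. Terms with a single factor of $\zeta$ have mean zero. Therefore, for any prior $\pi'$,

$$\partial_\kappa\mathbb E_{\pi'}[gu\phi^\top]\Big|_{\kappa=0}=\sum_{k\le m}\pi'_kA_k+\beta\,\mathbb E_{\pi'}[\nu\phi^\top].\tag{C.5}$$

The merged score equation gives $\mathbb E_\pi[gu]=0$ for every small $\kappa$. Hence $\beta=-\bar Ae_0/\mathbb E_\pi[\nu]$.

The $u$-rows of the linear system in (C.4) read

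$$\mathbb E_\pi[gu\phi^\top]\xi_\phi+\mathbb E_\pi[guu^\top]\xi_u=\mathbb E_{\rm te}[gu].$$

Differentiate at $\kappa=0$, and use (C.5) with $\pi'=\pi$ and $\pi'=\pi_{\rm te}$. We obtain

$$N_{11}:=\partial_\kappa\partial_\delta N(\pi;0,0)=\Sigma_\rho\Big(\sum_{k\le m}\pi_{{\rm te},k}A_ke_0-\bar Aq\Big),\tag{C.6}$$

where

$$q=\xi^0+\frac{\mathbb E_{\rm te}[\nu]-\mathbb E_\pi[\nu\phi^\top\xi^0]}{\mathbb E_\pi[\nu]}\,e_0.$$

The vector $q$ is smooth in $\pi$ and does not depend on the $h_k$.

**Step 6: Choosing the drift.** Put $\rho^*=\rho(\pi_{\rm te})$. Since $V(\rho^*)=0$, integrating its derivative along the segment from $\rho^*$ to $\rho$ gives smooth vector functions $V_k$ with

$$V(\rho)=\sum_{k\le m}(\rho_k^*-\rho_k)V_k(\rho).$$

Subtracting $\sum_i\rho_iV_i$ from every $V_k$ preserves this identity. We may thus assume $\sum_k\rho_kV_k=0$ and $\sum_k\rho_k^*V_k=V$. Set

$$F_k(\pi)=\frac{\mathbb E_{\rm te}[g_\pi]}{1-\pi_{{\rm te},K}}\;V_k(\rho)\oslash\rho.$$

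If $A_k=F_kn^\top$ for all $k\le m$, then $\bar A=0$ and $A_ke_0=F_k$. Since $\mathbf 1^\top V=0$, equation (C.6) would give

$$N_{11}=\mathbb E_{\rm te}[g_\pi]\,\Sigma_\rho(V\oslash\rho)=\mathbb E_{\rm te}[g_\pi]\,V.$$

Step 3, applied to each coordinate of each $h_k$, approximates these choices of $A_k$ arbitrarily well. The coefficients in (C.6) do not depend on the $h_k$. We can therefore fix the $h_k$ so that

$$\big\|N_{11}/\mathbb E_{\rm te}[g_\pi]-V\circ\rho\big\|_{C^1(\mathcal K)}\le\tau/2.$$

**Step 7: Final bound.** We have $N(\pi;\kappa,0)=0$ and $\partial_\delta N(\pi;0,0)=0$. Taylor's theorem gives

$$N=\kappa\delta N_{11}+O(\kappa^2|\delta|+\delta^2)\qquad\text{in }C^1(\mathcal K).$$

Take $\delta=\kappa^2$ and $\epsilon=\kappa^3$. As $\kappa\downarrow0$, we have $N/\epsilon\to N_{11}$ and $\mathbb E_{\rm te}[g]\to\mathbb E_{\rm te}[g_\pi]$ in $C^1(\mathcal K)$. By (C.3) and $M_K=1-\mathbb E_{\rm te}[g]$, both bounds in (4) hold for small $\kappa$.

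There are $1+2m=2K-1$ features. The class means of $u$ are $\delta e_1,\dots,\delta e_m,0$, which are affinely independent. □

### C.2 PROOF OF COROLLARY 5.5

**Step 1: Choosing the problem.** Put $\rho^\dagger=\rho(\pi^\dagger)$, and take a small $\tau'\le\min(\tau/6,1)$. Let $R$ be the closed $2\tau'$-neighborhood of the segment joining $\rho(\pi_{\rm tr})$ and $\rho^\dagger$, within the affine hull of the simplex. Let $I$ be the closed $2\tau'$-neighborhood of the interval joining $\pi_{{\rm tr},K}$ and $\pi_{{\rm te},K}$.

For small $\tau'$, the set $\mathcal K=\{\pi:\rho(\pi)\in R,\ \pi_K\in I\}$ is compact in $\Delta_+^{K-1}$, and $\rho(\pi_{\rm te})\notin R$. Choose a smooth field $V$ that equals $\rho^\dagger-\rho$ on $R$ and vanishes at $\rho(\pi_{\rm te})$. Apply Theorem 5.4 with tolerance $\tau'$.

**Step 2: Removing the noise.** Define

$$Z_t=\sum_{i<t}\eta_i\big(v_i-M(\hat\pi^{(i)})\big),\qquad\tilde\pi^{(t)}=\hat\pi^{(t)}-Z_t.$$

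Then

$$\tilde\pi^{(t+1)}=(1-\eta_t)\tilde\pi^{(t)}+\eta_t\tilde M_t,\qquad\tilde M_t=M(\tilde\pi^{(t)}+Z_t)-Z_t.$$

By (4) and uniform continuity, there is $z_0\in(0,\tau']$ with the following property. Whenever $\tilde\pi^{(t)}\in\mathcal K$ and $\|Z_t\|_2\le z_0$, we have $\tilde M_t\in\Delta_+^{K-1}$ and

$$|\tilde M_{t,K}-\pi_{{\rm te},K}|\le2\tau',\qquad\rho(\tilde M_t)=(1-\epsilon)\rho(\tilde\pi^{(t)})+\epsilon\rho'_t,$$

where $\|\rho'_t-\rho^\dagger\|_2\le2\tau'$.

The process $Z_t$ is a martingale with $\mathbb E\|Z_t\|_2^2\le\sum_i\eta_i^2$. By Doob's maximal inequality, $\sup_t\|Z_t\|_2\le z_0$ with probability at least $1-z_0^{-2}\sum_i\eta_i^2$. We work on this event.

**Step 3: Trapping.** While $\tilde\pi^{(t)}\in\mathcal K$, the last coordinate moves a fraction $\eta_t$ of the way toward $\tilde M_{t,K}$. The relative proportions satisfy

$$\rho(\tilde\pi^{(t+1)})=(1-\alpha_t)\rho(\tilde\pi^{(t)})+\alpha_t\rho'_t,\qquad\alpha_t=\frac{\epsilon\eta_t(1-\tilde M_{t,K})}{1-\tilde\pi_K^{(t+1)}}.$$

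Here $\epsilon(1-\max I)\eta_t\le\alpha_t\le1$. Since $R$ and $I$ are convex, induction keeps every $\tilde\pi^{(t)}$ in $\mathcal K$.

Both $\sum_t\eta_t$ and $\sum_t\alpha_t$ diverge. Therefore

$$\limsup_t\|\rho(\tilde\pi^{(t)})-\rho^\dagger\|_2\le2\tau',\qquad\limsup_t|\tilde\pi_K^{(t)}-\pi_K^\dagger|\le2\tau'.$$

It follows that $\limsup_t\|\hat\pi^{(t)}-\pi^\dagger\|_2\le(2+2\sqrt2)\tau'+z_0\le\tau$. Take $c=z_0^{-2}$. □

## D PROOFS FOR SECTION 5.4: THE CORRECTED LOOP

Put $w=\pi_{\rm te}\oslash\pi$, so that $\nabla_\pi{\rm KL}(\pi_{\rm te}\|\pi)=-w$. The function $W=w^\top f^\pi$ is the orthogonal projection of $w_y$ onto a space containing the constants and the coordinates of $x$. Hence $\mathbb E_\pi W=1$, and

$$w^\top\big(\mathbb E_{\rm te}[f^\pi]-\pi\big)=\mathbb E_\pi[w_yW]-1=\operatorname{Var}_\pi(W).$$

For every unit vector $a$,

$$a^\top\sum_k(\pi_{{\rm te},k}-\pi_k)\mu_k=\operatorname{Cov}_\pi(w_y,a^\top x)=\operatorname{Cov}_\pi(W,a^\top x)\le L_x\sqrt{\operatorname{Var}_\pi(W)}.$$

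Maximizing over $a$ and squaring proves Proposition 5.6. □
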